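\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cy}{Corollary}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf The Exact Cost of Heavy Tails in High Dimensional\\ Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliced inverse regression (SIR) deteriorates in simulations when elliptical covariates have heavy tails. We determine the size of the loss when the number $p<n$ of covariates diverges and the numbers of indices and of nonrandom slices are fixed. The role of $p/n$ is taken over by a number $\kappa\in[p/n,1)$, which is consistently estimated by the sum of the squared leverages divided by $p$. For arbitrary elliptical laws, with no moment condition, we derive deterministic equivalents for SIR when $\kappa$ stays away from one, and an estimator of its squared correlation $R^2$ with the central subspace that needs no knowledge of the model. When $\kappa\to1$, $R^2$ tends to zero. Under first moment and coverage conditions, SIR is consistent if and only if $\kappa\to0$, and for $p/n\to0$ we have $R^2=1-\kappa+o_p(1)$ whatever the link. For multivariate $t$ covariates with $1<\nu\le2$ degrees of freedom, this limit is exactly $\nu/2$. For $\nu\le1$ and $p/n\to0$, the limit is $2/\{4+\pi\cot^2(\pi\nu/2)\}$ in every single index model with equiprobable slices in which the two tails of the index fall into different slices.
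\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Sliced inverse regression; Elliptical distribution; Infinite variance; Leverage; Phase transition; Central subspace.

\smallskip
\noindent{\sl MSC2010 subject classifications}: Primary 62H12; secondary 62G20, 60B20
\end{quote}

\section{Introduction}

Consider a response $Y\in\R$ that depends on covariates $X\in\R^p$ only through $B^\T X$, where $B$ is a $p\times K$ matrix. The smallest possible column space $\mathcal S$ of $B$ is the central subspace. Sliced inverse regression (SIR, Li (1991)) estimates it by comparing the slice means of $X$ with the sample covariance matrix. Its population justification holds for every elliptical distribution. Its sampling theory is much narrower. Hsing and Carroll (1992), Zhu and Ng (1995) and Zhu, Miao and Peng (2006) assumed at least four moments, the last with diverging $p$. Lin, Zhao and Liu (2018) identified $p/n\to0$ as the boundary of consistency for sub-Gaussian covariates, and Lin et al.\ (2021) obtained minimax rates for normal ones.

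Zhang, Chen and Zhou (2018) drew attention to the gap. In their single index simulations, with $n=400$ and $p=10$, the squared correlation $R^2$ between the SIR direction and $\mathcal S$ exceeds $0.9$ for normal covariates. It is about $0.4$ for multivariate $t_2$ covariates and below $0.2$ for Cauchy covariates. They concluded that SIR worsens as $X$ moves away from normality, and proposed a method based on the multivariate Kendall's tau matrix. The failure itself was left as an empirical finding. Which feature of the distribution causes it? How large is it? Does it disappear with more data, and can a user detect it?

We answer these questions for $p\to\infty$, with a fixed number of indices and of nonrandom slices. The relevant feature is a number $\kappa\in[p/n,1)$, defined in (\ref{kappa}), which equals $p/n$ for normal covariates. Our results are as follows.
\begin{enumerate}
\item If $\kappa$ stays away from one, the quantities that define SIR have explicit deterministic equivalents (Theorem \ref{t1}). The radial law is arbitrary, needs no moments and may change with $n$, and $p/n$ may tend to zero at any speed. In the same generality, $R^2$ can be estimated from the hat matrix and the slice labels, subject to a nondegeneracy condition that is visible in the data (Theorem \ref{t2}).
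\item For every link, SIR is inconsistent unless $\kappa\to0$, and it is asymptotically orthogonal to $\mathcal S$ if $\kappa\to1$ (Theorem \ref{t3}).
\item Under first moment and coverage conditions, $\kappa\to0$ is also sufficient. If in addition $p/n\to0$, then $R^2=1-\kappa+o_p(1)$ in every estimated direction (Theorem \ref{t4}). The link, the noise and the slices drop out.
\item For normal scale mixtures with tail index $\nu$, a single index and $p/n\to0$, the behavior changes at $\nu=4$, $2$ and $1$ (Theorem \ref{t5}). In particular, under coverage, $R^2\to\nu/2$ for $1<\nu\le2$, however large $n$ is relative to $p$.
\end{enumerate}

The closest exact results concern regression with $p$ proportional to $n$. El Karoui (2010, 2018) showed that the radial law affects Markowitz portfolios and M-estimators in linear models. Adomaityte et al.\ (2024) and Takanami, Takahashi and Kabashima (2026) treated covariates with infinite variance by methods of statistical physics. Bellec (2022) estimated the correlation between an M-estimator and the index from the data, for normal covariates. Theorem \ref{t2} does this for SIR under elliptical laws.

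Our random matrix lemma uses the classical leave-one-out method. For normal scale mixtures it is a transposed relative of the formulas for random projections and minimum norm interpolation in Derezi\'nski et al.\ (2020) and Cheng and Montanari (2024), with the squared radii of the observations in place of the covariance eigenvalues. Under this transposition the constant $\nu/2$ corresponds to the tempered overfitting of Mallinar et al.\ (2022). We prove the lemma directly, because we need it for all elliptical laws and without further conditions on the radii.

Section \ref{s2} defines $\kappa$. Section \ref{s3} contains the general formula and the estimator of $R^2$, and Section \ref{s4} treats consistency and the tail index. Examples and a discussion follow in Sections \ref{s5} and \ref{s6}. The proofs are in Section \ref{s7}.

\section{Background}\label{s2}

\subsection{Elliptical distribution}

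We observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{model}
X=\mu+S\,\Sigma^{1/2}N,\qquad Y=f(Z,\epsilon),\qquad Z=B^\T(X-\mu).
\end{equation}
Here $\Sigma$ is positive definite, $B^\T\Sigma B=I_K$, and the scalar $S>0$, the vector $N$ and the error $\epsilon$ are independent. We allow two choices of $N$. Taking it uniform on the sphere of radius $\sqrt p$ gives every full rank elliptical law without an atom at its center. Taking it standard normal is more convenient for scale mixtures. For example, $S^2=\nu/\chi^2_\nu$ then gives the multivariate $t_\nu$ law. In both cases $Z=SG$, where $G=B^\T\Sigma^{1/2}N$ is independent of $S$, $\E G=0$ and $\E GG^\T=I_K$.

Following Li (1991), the accuracy of a direction $\beta$ is measured by
\[
R^2(\beta)=\max_{0\ne\beta'\in\mathcal S}\frac{(\beta^\T\Sigma\beta')^2}{\beta^\T\Sigma\beta\cdot\beta'^\T\Sigma\beta'},\qquad R^2(0)=0.
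\]
The range of $Y$ is partitioned into nonrandom slices $I_1,\dots,I_H$ with probabilities $\pi_1,\dots,\pi_H$.

{\it Throughout, $p\to\infty$, $n>p$, the numbers $K<H$ are fixed, and the $\pi_h$ are bounded away from zero.} Everything else may depend on $n$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

\subsection{Leverage}

Put $\gamma=p/n$. Define $\tau>0$, the random variable $\ell$ and the number $\kappa$ by
\begin{equation}\label{kappa}
\ell=\frac{\tau S^2}{1+\tau S^2},\qquad \E\ell=\gamma,\qquad \kappa=\frac{\E\ell^2}{\E\ell}.
\end{equation}
The middle equation has exactly one solution $\tau$ for every law of $S$. We have $\gamma\le\kappa<1$, with $\kappa=\gamma$ only for constant $S$.

Let $\Pi$ be the $n\times n$ hat matrix of least squares regression on $X$ with an intercept. We shall see that $\ell_i$ approximates the leverage $\Pi_{ii}$. The sample version of $\kappa$ is therefore
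\[
\hat\kappa=\frac1p\sum_{i=1}^n\Pi_{ii}^2 .
\]

SIR, $\Pi$ and $R^2$ are unaffected by affine changes of coordinates. In the analysis we may thus replace $X$ by $x=sN$, where $s=\sqrt\tau S=\sqrt{\ell/(1-\ell)}$, and take $\mathcal S$ to be spanned by the first $K$ axes. We call these the canonical coordinates and write $x=(z,w)$ with $z=sG\in\R^K$.

\section{The limit of sliced inverse regression}\label{s3}

\subsection{Sliced inverse regression as least squares}

Let $\hat\pi_h$ be the sample proportion of slice $h$, $\bar X_h$ its mean, and $\hat\Sigma$ the sample covariance matrix. The SIR directions $\hat\beta_1,\dots,\hat\beta_K$ are the leading eigenvectors of
$\hat\Sigma^{-1}\sum_h\hat\pi_h(\bar X_h-\bar X)(\bar X_h-\bar X)^\T$. Their span is denoted by $\hat{\mathcal S}$.

We use the regression form of SIR (Chen and Li (1998)). Let $J\in\R^H$ have entries $(1\{Y\in I_h\}-\pi_h)/\sqrt{\pi_h}$. A vector $\phi\in\R^H$ defines a score $y=\phi^\T J$. Regress $y$ on $X$ with an intercept. Let $\hat\beta(\phi)$ be the slope, and let $\hat\omega(\phi)=\phi^\T\hat\Omega\phi$ be the explained sum of squares divided by $p$. With $\Gamma=n^{-1}\sum_i(X_i-\bar X)J_i^\T$, we have $\hat\beta(\phi)=\hat\Sigma^{-1}\Gamma\phi$ and $\hat\Omega=\Gamma^\T\hat\Sigma^{-1}\Gamma/\gamma$, and the SIR matrix is $\hat\Sigma^{-1}\Gamma\diag(\pi_h/\hat\pi_h)\Gamma^\T$. Hence
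\begin{equation}\label{scores}
\hat\beta_k=\hat\beta(\hat\phi_k),\qquad k=1,\dots,K,
\end{equation}
where the $\hat\phi_k$ are the leading eigenvectors of $\hat\Omega$ relative to $\diag(\hat\pi_h/\pi_h)=I+o_p(1)$.

In canonical coordinates, let $\hat b(\phi)$ consist of the first $K$ entries of $\hat\beta(\phi)$, and let $\hat v(\phi)$ be the sum of squares of the others. Then
\[
R^2(\hat\beta(\phi))=\frac{|\hat b|^2}{|\hat b|^2+\hat v}.
\]

\subsection{The general formula}

Consider the population regression of $y$ on $z$ with weight $1-\ell$. Its coefficients and residual are
\[
b_0=\frac{\E(1-\ell)y}{1-\gamma},\qquad b=\frac{\E(1-\ell)zy}{\gamma},\qquad e=y-b_0-b^\T z .
\]
Define
\begin{equation}\label{vw}
v=\frac{\E\,\ell(1-\ell)e^2}{\E\,\ell(1-\ell)},\qquad
\omega=\frac{\E y^2-\E(1-\ell)e^2}{\gamma}=|b|^2+\frac{\E\ell y^2+(1-\gamma)b_0^2}{\gamma}.
\end{equation}
These expectations are finite for every law of $S$, since $(1-\ell)s^2=\ell$. Write $b=A\phi$ and $\omega=\phi^\T\Omega\phi$.

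\begin{theorem}\label{t1}
Assume (\ref{model}) and $\limsup\kappa<1$. Uniformly over unit vectors $\phi$,
\[
|\hat b-b|^2+|\hat v-v|+|\hat\omega-\omega|=o_p(1+|b|^2).
\]
If moreover
\begin{equation}\label{lind}
\E(\ell^2;\ \ell^2>\varepsilon p\kappa)=o(\E\ell^2)\quad\text{for every }\varepsilon>0,
\end{equation}
then $|\hat b-b|^2+|\hat v-v|=o_p(1+\kappa|b|^2)$, again uniformly.
\end{theorem}

Condition (\ref{lind}) holds whenever $p\kappa\to\infty$. We need it only to find the exact size of an error that tends to zero.

\begin{cy}\label{c1}
Assume (\ref{model}) and $\limsup\kappa<1$, and fix $k\le K$ and $\delta>0$. Let $\phi_k$ be the $k$th unit eigenvector of $\Omega$. Suppose that the distance from its eigenvalue to the other eigenvalues, and also $|b(\phi_k)|^2+v(\phi_k)$, are at least $\delta(1+\|A\|^2)$. Then
\[
R^2(\hat\beta_k)=\frac{|b(\phi_k)|^2}{|b(\phi_k)|^2+v(\phi_k)}+o_p(1).
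\]
\end{cy}

The formula separates two effects of heavy tails. First, a bounded score cannot follow the linear function $b^\T z$ at distant observations. Their residuals contribute about $|b|^2\kappa/(1-\kappa)$ to $v$, so this noise grows together with the signal. Second, the term $\E\ell y^2/\gamma$ in $\omega$ rewards scores that single out the slices containing the high leverage points. Such a score can be selected even when its $b$ is zero.

\subsection{Estimating the accuracy from the data}

The following scheme uses neither $\mu$, $\Sigma$, $f$ nor the law of $S$. Its input is a vector of scores $y=(y_1,\dots,y_n)^\T$, for instance that of a SIR direction. Its output does not depend on the location or scale of $y$.

\smallskip
1. Center the scores: $\tilde y_i=y_i-\sum_j(1-\Pi_{jj})y_j/(n-p-1)$.

2. Apply the hat matrix with its diagonal deleted: $g_i=\sum_{j\ne i}\Pi_{ij}\tilde y_j$.

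3. Report $\hat R^2=(1-\hat\kappa)\,\tilde y^\T g/|g|^2$.
\smallskip

\noindent Deleting the diagonal is a device familiar from jackknife instrumental variables (Angrist, Imbens and Krueger (1999)).

\begin{theorem}\label{t2}
Assume (\ref{model}) and $\limsup\kappa<1$. Uniformly over unit vectors $\phi$ for which $g\ne0$,
\[
\hat R^2-R^2(\hat\beta(\phi))=o_p\big(1+p/|g|^2\big).
\]
\end{theorem}

By uniformity, $\phi$ may be chosen from the data as in (\ref{scores}). So $\hat R^2$ is consistent whenever $|g|^2/p$ stays away from zero, including cases in which SIR itself is inconsistent.

\section{Consistency and tail index with diverging number of covariates}\label{s4}

We begin with a bound that needs no condition on the link, the moments or $\kappa$.

\begin{theorem}\label{t3}
Under (\ref{model}), $\hat\kappa=\kappa+o_p(1)$ and
\[
\sup_{\beta\in\hat{\mathcal S}}R^2(\beta)\le\sup_{\phi}R^2(\hat\beta(\phi))\le\frac{1-\kappa}{1-\kappa+\kappa/(64H^2)}+o_p(1).
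\]
\end{theorem}

Thus no choice of scores can rescue SIR unless $\kappa\to0$. In the other direction, we only ask that the population slice means exist and span the central subspace, uniformly in $n$.

\begin{theorem}\label{t4}
Assume (\ref{model}) and the following conditions.

{\rm (1)} The variables $S$ are uniformly integrable.

{\rm (2)} The $K$th singular value of $m=\E ZJ^\T$ is bounded away from zero.

\noindent Then SIR is consistent, that is, $\inf_{0\ne\beta\in\hat{\mathcal S}}R^2(\beta)\to1$ in probability, if and only if $\kappa\to0$. If $p/n\to0$, then uniformly over nonzero $\beta\in\hat{\mathcal S}$,
\begin{equation}\label{law}
R^2(\beta)=1-\kappa+o_p(1)=1-\frac1p\sum_{i=1}^n\Pi_{ii}^2+o_p(1).
\end{equation}
\end{theorem}

For the rest of this section, $N$ is standard normal, and the law of $S$, the conditional law of $Y$ given $Z$ and the slices do not depend on $n$. We can then say exactly when the criterion $p/n\to0$ of Lin, Zhao and Liu (2018) remains valid.

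\begin{cy}\label{c2}
Let $\E S<\infty$ and let $m$ have rank $K$. SIR is consistent along every sequence with $p\to\infty$ and $p/n\to0$ if and only if
\begin{equation}\label{dan}
x^2\,\PP(S>x)/\E(S^2;S\le x)\to0\qquad(x\to\infty).
\end{equation}
\end{cy}

This is the classical condition for attraction to a normal law. It includes some laws with infinite variance, such as $t_2$. For power tails the answer is explicit.

\begin{theorem}\label{t5}
Let $K=1$, $p/n\to0$ and $\PP(S>x)\sim c_Sx^{-\nu}$ with $c_S,\nu>0$. Write $R^2=R^2(\hat\beta_1)$. If $\nu>1$, assume $m\ne0$. If $\nu\le1$, assume that $\pi_h=1/H$ for all $h$ and that, for some slices $h_+$ and $h_-$,
$\PP(Y\in I_{h_\pm}\mid Z=x)\to1$ as $x\to\pm\infty$.

{\rm (a)} If $\nu>4$, then with $y=mJ/|m|$,
\[
1-R^2=\{1+o_p(1)\}\,\frac pn\cdot\frac{\E\{S^2(y-|m|Z/\E S^2)^2\}}{|m|^2}.
\]

{\rm (b)} If $2<\nu<4$ and $p^\nu/n^{\nu-2}\to\infty$, then
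\[
1-R^2=\{1+o_p(1)\}\,\frac{c_S\,\Gamma(2-\nu/2)\,\Gamma(1+\nu/2)}{(\E S^2)^{\nu/2}}\Big(\frac pn\Big)^{\nu/2-1}.
\]

{\rm (c)} If $\nu>1$, then $R^2\to\min(\nu/2,1)$ in probability.

{\rm (d)} If $\nu\le1$ and $h_+\ne h_-$, then in probability
\[
R^2\to\frac{2}{4+\pi\cot^2(\pi\nu/2)}.
\]
If $\nu<1$ and $h_+=h_-$, then $R^2\to0$ in probability.
\end{theorem}

In (b) and (c), the leading error does not involve the link at all. In (d), it matters only whether the two tails of the index are sent to the same slice.

\section{Examples}\label{s5}

The values in this section are computed from the theorems, not by simulation.

\subsection{Normal covariates}

Let $S=1$ with $N$ normal and a fixed link, and let $p/n\to\gamma\in(0,1)$. Suppose that the population SIR eigenvalues $\lambda_k$, which are those of $mm^\T$, are positive and distinct. Then $\ell=\kappa=p/n$, $|b(\phi_k)|^2\to\lambda_k(1-\gamma)/\gamma$ and $v(\phi_k)=1-\lambda_k$. Corollary \ref{c1} gives
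\[
R^2(\hat\beta_k)\to\frac{\lambda_k(1-\gamma)}{\lambda_k(1-\gamma)+\gamma(1-\lambda_k)}.
\]

\subsection{Multivariate $t$ covariates}

Let $p/n\to0$, with normal errors and equiprobable intervals as slices. Table \ref{tab1} compares a linear link with the quadratic link (A2) of Zhang, Chen and Zhou (2018). The limit is continuous in $\nu$ for the first link. For the second it jumps at the Cauchy law.

\begin{table}[ht]
\centering
\caption{Limit of $R^2$ for $t_\nu$ covariates, assuming $m\ne0$ when $\nu>1$. The dash marks a case outside Theorem \ref{t5}.}
\label{tab1}
\smallskip
\begin{tabular}{lccccccc}\hline
$\nu$&0.25&0.5&0.75&1&1.2&1.5&$\ge2$\\ \hline
$Y=Z+\epsilon$&0.090&0.280&0.441&0.5&0.6&0.75&1\\
$Y=0.5+(Z+1.5)^2+\epsilon$&0&0&0&--&0.6&0.75&1\\ \hline
\end{tabular}
\end{table}

\subsection{Contaminated normal covariates}

Take a fixed link that satisfies condition (2) of Theorem \ref{t4} for normal covariates. Fix $r>0$, and let $S=M$ with probability $r\gamma$ and $S=1$ otherwise, so that about $rp$ observations are outlying. Suppose that $\gamma\to0$, $M\gamma\to0$ and $M^2\gamma\to\infty$. Then Theorem \ref{t4} applies.

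Let $\ell_M$ and $\ell_1$ be the two values of $\ell$. They satisfy $r\ell_M+(1-r\gamma)\ell_1/\gamma=1$, and $\ell_1/\gamma\to0$ whenever $\ell_M$ stays away from one. Hence $\ell_M\to\min(1,1/r)$ and $\kappa=r\ell_M^2+o(1)$, so that
\[
R^2\to1-\min(r,1/r).
\]
About $p$ outlying points destroy the estimate, and adding more of them restores it. The loss is therefore not monotone in the amount of contamination.

\section{Discussion}\label{s6}

For elliptical covariates, consistency of SIR is decided by the squared leverages. This bears on a disagreement between Li (1991), who suggested down-weighting influential points, and Zhang, Chen and Zhou (2018), who argued that heavy tails produce too many of them. If $S$ is replaced by $\min(S,x)$, and $r=n\PP(S\ge x)$ is the expected number of points affected, then (\ref{kappa}) gives $p\ge r\sup\ell$ and hence $\kappa\le p/r$. So $\kappa$ can be made small by shrinking a large multiple of $p$ points, whatever the tail. This operation uses the true radii, and we have not analyzed estimated ones.

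Our results do not cover bounded $p$, growing $K$ or $H$, or slices cut at sample quantiles. They rely on affine equivariance, so they do not apply to the estimator based on Kendall's tau. Second order methods such as sliced average variance estimation also remain to be studied.

\section{Proofs}\label{s7}

Below, $C$ and $c$ are positive constants that do not depend on $n$ or $p$.

\subsection{Lemma 1}

In this subsection $s_1,\dots,s_n>0$ are deterministic and $\ell_i=s_i^2/(1+s_i^2)$. The $n\times d$ matrix $W$ has rows $s_i\theta_i^\T$, where the $\theta_i$ are independent and uniform on the sphere of radius $\sqrt d$ in $\R^d$. Put
\[
P_t=W(W^\T W+tdI)^{-1}W^\T,\qquad W^+=(W^\T W)^{-1}W^\T,
\]
\[
\langle a,a'\rangle_*=\sum_i\ell_i(1-\ell_i)a_ia_i',\qquad |a|_*^2=\langle a,a\rangle_*,\qquad D=\sum_i\ell_i(1-\ell_i).
\]

\begin{lemma}\label{l1}
Let $d\to\infty$ and $\sum_i\ell_i+td=d+o(d)$. For a fixed $\delta\in(0,1)$, suppose that either {\rm (i)} $t=0$ and $D\ge\delta d$, or {\rm (ii)} $t\ge\delta$. Then, for all deterministic sequences $a,a'\in\R^n$,
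\begin{equation}\label{e1}
a^\T P_ta'=\sum_i\ell_ia_ia_i'+o_p(|a|_*|a'|_*),\qquad\sum_i|(P_t)_{ii}-\ell_i|=o_p(d).
\end{equation}
In case {\rm (i)} we also have
\begin{equation}\label{e2}
(W^+a)^\T W^+a'=D^{-1}\{\langle a,a'\rangle_*+o_p(|a|_*|a'|_*)\}.
\end{equation}
The errors are uniform over any deterministic subspace of bounded dimension.
\end{lemma}

\begin{proof}
Let $Q=(W^\T W+tdI)^{-1}$. Let $Q_i$ and $Q_{ij}$ be the same matrix with row $i$, or rows $i$ and $j$, removed from $W$.

{\it Step 1: for some $C$, the event $\mathcal G$ that all these matrices have norm at most $C/d$ has probability tending to one.} This is immediate in case (ii). In case (i), let $L=\diag(\ell_i)$ and let $\Xi$ be an $n\times d$ standard normal matrix. Gordon's (1985) inequality states that, for a compact set $\mathcal U\subset\R^n$ and independent standard normal $\zeta_0\in\R$, $\zeta\in\R^n$ and $\zeta'\in\R^d$,
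\[
\E\min_{|x|=1}\max_{u\in\mathcal U}(u^\T\Xi x+\zeta_0|u|)\ge\E\min_{|x|=1}\max_{u\in\mathcal U}(\zeta^\T u+|u|\zeta'^\T x).
\]
Take for $\mathcal U$ the image of the unit ball under $L^{1/2}$. Then
\[
\E\sigma_{\min}(L^{1/2}\Xi)+1\ge\E\max_{u\in\mathcal U}(\zeta^\T u-|u||\zeta'|).
\]
The last maximum is nonnegative. For $u=L\zeta/|L^{1/2}\zeta|$, Chebyshev's inequality gives $\zeta^\T u=\sqrt d\{1+o_p(1)\}$ and $|u|\le\sqrt{1-\delta}+o_p(1)$. Hence $\E\sigma_{\min}\ge\delta\sqrt d/3$ for large $d$. Since $\sigma_{\min}$ is $1$-Lipschitz in $\Xi$, it is at least $\delta\sqrt d/4$ with probability at least $1-e^{-cd}$. The same bound holds uniformly after deleting one or two given rows. Only $O(d)$ rows have $\ell_i>\delta^2/256$, so a union bound covers all deletions among these rows.

Realize $\theta_i$ as $\sqrt d\,\xi_i/|\xi_i|$, where $\xi_i^\T$ is row $i$ of $\Xi$. As $s_i^2\ge\ell_i$,
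\[
s_i^2\theta_i\theta_i^\T\succeq\ell_i\theta_i\theta_i^\T\succeq\tfrac14\ell_i\xi_i\xi_i^\T-\tfrac14\ell_i|\xi_i|^21\{|\xi_i|^2>4d\}I .
\]
The sum over $i$ of the last coefficient has expectation $o(1)$. So $\sum_i\ell_i\theta_i\theta_i^\T$, after any of the above deletions, has smallest eigenvalue at least $\delta^2d/64-o_p(1)$. Deleting up to two of the other rows lowers it by at most $\delta^2d/128$. This completes Step 1.

{\it Step 2: $T=\tr Q$ tends to one.} Put $q_i=\theta_i^\T Q_i\theta_i$ and
\[
f_i(x)=\frac{xs_i^2}{1+xs_i^2}=\ell_i+\frac{\ell_i(1-\ell_i)(x-1)}{1-\ell_i+x\ell_i}.
\]
The Sherman--Morrison formula gives $(P_t)_{ii}=f_i(q_i)$. Taking traces gives $\sum_if_i(q_i)+tdT=d$. Conditionally on $Q_i$, the variable $q_i$ has mean $\tr Q_i$ and variance at most $2\tr Q_i^2$. Also $0\le\tr Q_i-T\le\|Q_i\|$. Therefore
\begin{equation}\label{qi}
\E\{(q_i-T)^2;\mathcal G\}\le C/d,
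\end{equation}
and $\mathcal R=\sum_i\ell_i|q_i-T|$ is $O_p(\sqrt d)$.

Let $F(x)=\sum_if_i(x)+tdx$ and $0<\varepsilon\le1/2$. Then $F(1)=d+o(d)$, and $F'\ge\delta d/4$ on $[1/2,2]$. If $T\le1-\varepsilon$, then $d\le F(1-\varepsilon)+4\mathcal R$, because $f_i$ increases and $f_i'\le4\ell_i$ on $[1/2,\infty)$. If $T\ge1+\varepsilon$, then $d\ge F(1+\varepsilon)-\mathcal R$. Indeed, concavity and $f_i(0)=0$ give $f_i(x)-f_i(q)\le\ell_i(x-q)$ for $x\ge1$ and $0\le q\le x$. Both alternatives force $\mathcal R\ge c\varepsilon d$ for large $d$. So $T\to1$ in probability.

{\it Step 3: proof of (\ref{e1}).} Choose $\varepsilon_n\to0$ so that $\mathcal G'=\mathcal G\cap\{|T-1|\le\varepsilon_n\}$ has probability tending to one. If $\|Q_i\|\le C/d$ and $\tr Q_i\ge1/2$, then at least $cd$ eigenvalues of $Q_i$ exceed $1/(4d)$. Given such a $Q_i$, the variable $4q_i$ is at least the squared length of the projection of $\theta_i/\sqrt d$ on a fixed subspace of dimension at least $cd$. This beta variable has bounded negative moments of each fixed order for large $d$. Hence $\E(q_i^{-8};\mathcal G')\le C$.

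The formula for $f_i$ gives $|(P_t)_{ii}-\ell_i|\le\ell_i(1-\ell_i)|q_i-1|(1+q_i^{-1})$. By (\ref{qi}),
\[
\E\{|(P_t)_{ii}-\ell_i|;\mathcal G'\}\le C(d^{-1/2}+\varepsilon_n)\,\ell_i(1-\ell_i).
\]
This proves the second claim in (\ref{e1}) and handles the diagonal part of the first. For $i\ne j$, two applications of the Sherman--Morrison formula give
\[
(P_t)_{ij}=\frac{s_is_j\,\theta_i^\T Q_{ij}\theta_j}{(1+s_i^2q_i)(1+s_j^2\theta_j^\T Q_{ij}\theta_j)} .
\]
Here $\theta_j^\T Q_{ij}\theta_j\ge q_j$ and $s_i/(1+s_i^2q_i)\le\sqrt{\ell_i(1-\ell_i)}\,(1+q_i^{-1})$. Moreover, $\E\{(\theta_i^\T Q_{ij}\theta_j)^4;\mathcal G\}\le C/d^2$. H\"older's inequality yields
\[
\E\{(P_t)_{ij}^2;\mathcal G'\}\le C\ell_i(1-\ell_i)\ell_j(1-\ell_j)/d .
\]
Changing the sign of any $\theta_i$ preserves the joint law and the event $\mathcal G'$. So the variables $(P_t)_{ij}1_{\mathcal G'}$, $i<j$, are orthogonal. The off-diagonal part of $a^\T P_ta'$ thus has second moment at most $C|a|_*^2|a'|_*^2/d$ on $\mathcal G'$.

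{\it Step 4: proof of (\ref{e2}).} Fix $u\in(1/2,1)$ and put $t=\sum_i\{\ell_i-f_i(u)\}/(ud)$. The ratio of $\ell_i-f_i(u)$ to $(1-u)\ell_i(1-\ell_i)$ lies in $[1,1/u]$. Hence $td=(1-u)D\{1+O(1-u)\}$. Case (ii) applies to the matrix $\sqrt u\,W$ with parameter $ut\ge(1-u)\delta$, and the matrix it describes is $P_t$. Together with case (i), it gives
\[
a^\T(P_0-P_t)a=(1-u)|a|_*^2\{1+O(1-u)+o_p(1)\}.
\]
By the singular value decomposition, on $\mathcal G$ the left side lies between $td|W^+a|^2/(1+Ct)$ and $td|W^+a|^2$. Therefore $D|W^+a|^2=|a|_*^2\{1+O(1-u)+o_p(1)\}$. Let $u\uparrow1$ and polarize to obtain (\ref{e2}). Uniformity follows by applying the results to a basis that is orthonormal for $\langle\cdot,\cdot\rangle_*$.
\end{proof}

\subsection{Lemma 2}

We return to the model, in canonical coordinates, with $d=p-K$. We can write $w=s\sqrt\rho\,\theta$, where $\theta$ is uniform on the sphere of radius $\sqrt d$ and independent of $(s,G,\rho,Y)$. The pair $(G,\rho)$ is independent of $s$. Depending on the choice of $N$, $\rho$ equals $(p-|G|^2)/d$ or has the law of $\chi^2_d/d$. In both cases $G$ has bounded moments of each fixed order, and $\Delta=\max(\rho,1/\rho)-1$ satisfies $\E\Delta^2\to0$.

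Let $W$ have rows $w_i^\T$, let $P=P_0$, and let $\mathcal F$ be generated by all $(s_i,G_i,\rho_i,Y_i)$. Given $\mathcal F$, the matrix $W$ is as in Lemma \ref{l1}, with radii $\tilde s_i=s_i\sqrt{\rho_i}$. The corresponding $\tilde\ell=\tilde s^2/(1+\tilde s^2)$ satisfies
\begin{equation}\label{tilde}
|\tilde\ell-\ell|\le\Delta\,\ell(1-\ell),\qquad|\tilde\ell(1-\tilde\ell)-\ell(1-\ell)|\le\Delta\,\ell(1-\ell).
\end{equation}
Since $0<\ell<1$ and $n\E\ell=p$, the inequalities of Chebyshev and Markov give
\begin{equation}\label{lln}
\sum_i\ell_i=p+o_p(p),\qquad\sum_i\ell_i^2=\kappa p+o_p(p),\qquad\sum_i|\tilde\ell_i-\ell_i|=o_p(p).
\end{equation}
If $\limsup\kappa<1$, the hypotheses of Lemma \ref{l1}(i) therefore hold in probability. By passing to subsequences, we may apply the lemma conditionally on $\mathcal F$. The matrix $\Pi-P$ is a projection of rank $K+1$, so (\ref{e1}) gives in this case
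\begin{equation}\label{lev}
\sum_i|\Pi_{ii}-\ell_i|=o_p(p),\qquad\hat\kappa=\kappa+o_p(1).
\end{equation}

To treat both parts of Theorem \ref{t1} together, let $\kappa_*=1$, or let $\kappa_*=\kappa$ and assume (\ref{lind}). Say that a variable $a=a(s,G,Y)$ has {\it size} $\sigma_a$ if
\[
|a|\le C\sigma_a(1+s/\sqrt{\kappa_*})(1+|G|).
\]
The same letter denotes the vector of its $n$ sample values.

\begin{lemma}\label{l2}
Let $\limsup\kappa<1$, and let $a,a'$ have sizes $\sigma_a,\sigma_{a'}$. Then
\begin{align}
a^\T Pa'&=\textstyle\sum_i\ell_ia_ia_i'+o_p(p\sigma_a\sigma_{a'}),\label{m1}\\
\textstyle\sum_i\ell_i(1-\ell_i)a_ia_i'&=n\E\,\ell(1-\ell)aa'+o_p(p\sigma_a\sigma_{a'}),\label{m2}\\
(W^+a)^\T W^+a'&=\E\,\ell(1-\ell)aa'/\E\,\ell(1-\ell)+o_p(\sigma_a\sigma_{a'}).\label{m3}
\end{align}
The main term of (\ref{m3}) is $O(\sigma_a\sigma_{a'})$.
\end{lemma}

\begin{proof}
Take both sizes equal to one and put $\chi=\ell+\ell^2/\kappa_*$. Since $\ell(1-\ell)s^2=\ell^2$,
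\[
\ell(1-\ell)|aa'|\le C\chi(1+|G|)^2,\qquad n\E\chi\le2p .
\]
Also $n\E\ell(1-\ell)=(1-\kappa)p$, which proves the last assertion. We have $\E\Delta(1+|G|)^2\to0$. So by (\ref{tilde}), replacing $\tilde\ell_i$ by $\ell_i$ in the sums of Lemma \ref{l1} costs $o_p(p)$, and $|a|_*^2=O_p(p)$. This gives (\ref{m1}).

For each $\varepsilon>0$ we have $n\E(\chi;\chi>\varepsilon p)=o(p)$. This is trivial if $\kappa_*=1$, and follows from (\ref{lind}) otherwise. The terms of (\ref{m2}) with $\chi_i>\varepsilon p$ thus contribute $o(p)$ in $L^1$. The sum of the other terms has variance at most $C\varepsilon p^2$. This proves (\ref{m2}), and (\ref{m3}) then follows from (\ref{e2}).
\end{proof}

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{c1}}

\begin{proof}
First take a deterministic sequence of unit vectors $\phi$. Then $|y|\le C$ and $\E y=0$. Since $\gamma\le\kappa$ stays away from one, $|b_0|\le C\gamma$. The Cauchy--Schwarz inequality gives $|b|^2\le C/\gamma$. The constant $1$ and the entries of $z$ have size one, and $e$ has size $\sigma=(1+\kappa_*|b|^2)^{1/2}$.

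The variables $(1-\ell)z$, $(1-\ell)e$ and $(1-\ell)ze$ have mean zero. Computing their variances gives
\begin{equation}\label{three}
\begin{gathered}
\sum_i(1-\ell_i)z_i=O_p(\sqrt p),\qquad\sum_i(1-\ell_i)e_i=O_p(\sqrt n),\\
\sum_i(1-\ell_i)z_ie_i=O_p(\sigma\sqrt p).
\end{gathered}
\end{equation}
Similarly $\sum_i(1-\ell_i)z_iz_i^\T=\sum_i\ell_iG_iG_i^\T=pI+O_p(\sqrt p)$. Let $\bz$ be the matrix with rows $z_i^\T$, and put $V=[\one/\sqrt n,\ \bz/\sqrt p]$. By (\ref{m1}),
\[
V^\T(I-P)V=\diag(1-\gamma,I_K)+o_p(1),\qquad V^\T(I-P)e=o_p(\sigma\sqrt p).
\]
Let $\hat b_0$ be the fitted intercept. Partitioned least squares gives
\[
\big(\sqrt n(\hat b_0-b_0),\ \sqrt p(\hat b-b)^\T\big)^\T=\{V^\T(I-P)V\}^{-1}V^\T(I-P)e,
\]
and $\Pi-P$ is the projection on the columns of $(I-P)V$. Hence
\begin{equation}\label{fw}
|\hat b_0-b_0|+|\hat b-b|=o_p(\sigma),\qquad|(\Pi-P)e|=o_p(\sigma\sqrt p).
\end{equation}
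The last $d$ entries of $\hat\beta(\phi)$ form the vector $W^+\{e-(\hat b_0-b_0)\one-\bz(\hat b-b)\}$. By (\ref{m3}), $W^+\one$ and $W^+\bz$ are $O_p(1)$, and $|W^+e|^2=v+o_p(\sigma^2)$ with $v\le C\sigma^2$. Thus $\hat v=v+o_p(\sigma^2)$.

By (\ref{m1}) and (\ref{fw}), the residual sum of squares is
\begin{equation}\label{rss}
|(I-\Pi)e|^2=\sum_i(1-\ell_i)e_i^2+o_p(p\sigma^2).
\end{equation}
As $n\bar y^2=O_p(1)$, we obtain $p\hat\omega=\sum_i\{y_i^2-(1-\ell_i)e_i^2\}+o_p(p\sigma^2)$. The summand equals
\[
\ell y^2+2(1-\ell)y(b_0+b^\T z)-(1-\ell)(b_0+b^\T z)^2,
\]
whose mean is $\gamma\omega$ and whose second moment is at most $C\gamma(1+|b|^2)^2$. So $\hat\omega=\omega+o_p(1+|b|^2)$.

The errors are linear or quadratic forms in $\phi\in\R^H$. Apply the bounds, by homogeneity, to a basis that is orthonormal for $|\phi|^2+\kappa_*|A\phi|^2$ and to the pairwise sums of its elements. This gives uniformity and proves Theorem \ref{t1}.

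For the corollary, the forms $\omega$, $|b|^2$ and $v$ have norm $O(1+\|A\|^2)$, and $\|\hat\Omega-\Omega\|=o_p(1+\|A\|^2)$. The Davis--Kahan theorem gives $\hat\phi_k=\pm\phi_k+o_p(1)$. Now apply Theorem \ref{t1} at $\hat\phi_k$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Take $\kappa_*=1$ and, at first, a deterministic unit $\phi$. Let $\tilde b_0$ be the centering constant in step 1 of the scheme. By (\ref{lev}), $\tilde b_0-b_0=O_p(n^{-1/2})+o_p(\gamma)$, so $n(\tilde b_0-b_0)^2=o_p(p)$. Put $y^\circ=y-b_0\one=\bz b+e$ and $L=\diag(\ell_i)$. By (\ref{lev}), the vector $g$ differs from $(\Pi-L)y^\circ$ by $o_p(\sqrt p)$ in norm. Since $\Pi\bz=\bz$, (\ref{fw}) gives
\[
|g-(I-L)\bz b-(P-L)e|=o_p(\sigma\sqrt p).
\]
The variables $(1-\ell)b^\T z$ and $\ell e$ have size $\sigma$. By (\ref{m1}), the inner product of $(I-L)\bz b$ and $(P-L)e$ is $o_p(p\sigma^2)$, and
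\[
|(P-L)e|^2=e^\T Pe-2(Le)^\T Pe+|Le|^2=\sum_i\ell_i(1-\ell_i)e_i^2+o_p(p\sigma^2).
\]
Also $|(I-L)\bz b|^2=\sum_i\ell_i(1-\ell_i)(b^\T G_i)^2$. So (\ref{m2}) yields
\begin{equation}\label{g2}
|g|^2/p=(1-\kappa)(|b|^2+v)+o_p(\sigma^2).
\end{equation}
Next, $\tilde y^\T g=\sum_i(1-\Pi_{ii})\tilde y_i^2-|(I-\Pi)e|^2$. The first sum equals
\[
\sum_i(1-\Pi_{ii})(y_i^\circ)^2-(n-p-1)(\tilde b_0-b_0)^2=\sum_i(1-\ell_i)(y_i^\circ)^2+o_p(p).
\]
Subtracting (\ref{rss}) and using (\ref{three}), we find
\begin{equation}\label{yg}
\tilde y^\T g/p=|b|^2+o_p(\sigma^2).
\end{equation}
Both (\ref{g2}) and (\ref{yg}) concern quadratic forms in $\phi$, so they hold uniformly as before. By Theorem \ref{t1}, we may replace $b,v$ in them by $\hat b,\hat v$. It follows that
\[
(1-\hat\kappa)\tilde y^\T g-R^2(\hat\beta(\phi))\,|g|^2=o_p(p\sigma^2).
\]
Finally, (\ref{g2}) implies $p\sigma^2\le C(p+|g|^2)$ for all unit $\phi$, with probability tending to one. Divide by $|g|^2$.
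\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
By passing to subsequences, assume that $\kappa$ converges. If the limit is zero, the bound is trivial and (\ref{lev}) applies. Otherwise fix a small $\varepsilon>0$. Since $\kappa$ may tend to one, we use only case (ii) of Lemma \ref{l1}.

Put $f_i(u)=u\tilde s_i^2/(1+u\tilde s_i^2)$ and $t(u)=\{d-\sum_if_i(u)\}/(ud)$. Choose the $\mathcal F$-measurable number $u$ with $\sum_if_i(u)=(1-\varepsilon)d$, and write $\lambda_i=f_i(u)$. By (\ref{lln}), $u<1$ with probability tending to one, and
\begin{equation}\label{lam}
\sum_i|\ell_i^2-\lambda_i^2|\le2\varepsilon p+o_p(p).
\end{equation}
Let $t_1=t(u)<t_2=t(u/2)$. Since $\lambda_i-f_i(u/2)=\lambda_i(1-\lambda_i)/(2-\lambda_i)$, we have $t_2d\le2(d-\sum_i\lambda_i^2)/u$. Apply Lemma \ref{l1}(ii) to $\sqrt u\,W$ with parameter $ut_1$ and to $\sqrt{u/2}\,W$ with parameter $ut_2/2$. Uniformly over $a$ in the span of the slice indicators and the columns of $\bz$,
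\[
a^\T(P_{t_1}-P_{t_2})a\ge\{\tfrac12-o_p(1)\}\sum_i\lambda_i(1-\lambda_i)a_i^2 .
\]
By the singular value decomposition, the left side is at most $t_2d|W^+a|^2$. Using $u\lambda_i(1-\lambda_i)=\lambda_i^2/\tilde s_i^2$, we get
\begin{equation}\label{low}
|W^+a|^2\ge\{1-o_p(1)\}\frac{\sum_i\lambda_i^2(a_i/\tilde s_i)^2}{4(d-\sum_i\lambda_i^2)} .
\end{equation}

For a unit vector $\eta\in\R^K$ and real numbers $c_1,\dots,c_H$, consider the event
\[
\min_h|c_h/s-\eta^\T G|\ge1/(2H).
\]
The density of $\eta^\T G$ is at most $1/2$, so this event has probability at least $1/2$ given $s$. These events are complements of unions of $H$ slabs in the variables $(1/s,G)$. They form a class of bounded VC dimension. By the maximal inequality for such classes (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1), the sum of $\ell_i^2$ over the observations in the event differs from its mean by $O_p(\sqrt{n\E\ell^4})=O_p(\sqrt p)$, uniformly. It is therefore at least $\kappa p/2-o_p(p)$. Discarding the observations with $\rho_i>2$ costs another $o_p(p)$.

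Now take $a=y-\hat b_0\one-\bz\hat b$, so that $\hat v=|W^+a|^2$. We may assume $\hat b\ne0$. The entries of $(y-\hat b_0\one)/|\hat b|$ take at most $H$ values. Use these as the $c_h$, with $\eta=\hat b/|\hat b|$. The observations retained above satisfy $(a_i/\tilde s_i)^2\ge|\hat b|^2/(8H^2)$. By (\ref{lam}) and (\ref{low}), uniformly in $\phi$,
\[
\frac{\hat v}{|\hat b|^2}\ge\frac{\kappa-4\varepsilon}{64H^2(1-\kappa+2\varepsilon)}-o_p(1).
\]
Letting $\varepsilon\downarrow0$ proves the bound.

In view of (\ref{lev}), it remains to treat $\hat\kappa$ when $\kappa\to1$. Since $\Pi\succeq P_{t_1}$, (\ref{e1}) and (\ref{lam}) give $\hat\kappa\ge\kappa-2\varepsilon-o_p(1)$. On the other hand, $\hat\kappa\le(p+1)/p$.
\end{proof}

\subsection{Proof of Theorem \ref{t4} and Corollary \ref{c2}}\label{p4}

\begin{proof}
We first show that (\ref{law}) holds whenever $\limsup\kappa<1$ and the $K$ singular values of $A$ diverge at the same rate. By (\ref{vw}), $\Omega=A^\T A+O(1)$. By Theorem \ref{t1} and the Davis--Kahan theorem, the span of $\hat\phi_1,\dots,\hat\phi_K$ is within $o_p(1)$ of the row space of $A$. So $|b(\phi)|\to\infty$ in probability, uniformly over the unit vectors of that span. Since $|y-b_0|\le C$ and $\E\ell(1-\ell)(b^\T z)^2=|b|^2\E\ell^2$, Minkowski's inequality gives
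\begin{equation}\label{mink}
\Big|\sqrt v-|b|\sqrt{\kappa/(1-\kappa)}\Big|\le C .
\end{equation}
Theorem \ref{t1} now yields $\hat v/|\hat b|^2=\kappa/(1-\kappa)+o_p(1)$, and (\ref{law}) follows.

Assume conditions (1) and (2), and let $\gamma\to0$. Condition (2) bounds $\E S$ from below. With (1) this gives $\PP(S>c)\ge c$, so $\tau\to0$. Since $\ell\le\min(1,\tau S^2,\sqrt\tau S)$, for every $M$ we have
\[
\gamma/\sqrt\tau\le\sqrt\tau M^2+\E(S;S>M),\qquad\E\ell S\le\tau M^3+\E(S;S>M).
\]
Both left sides therefore tend to zero. Hence
\begin{equation}\label{A}
A=(\sqrt\tau/\gamma)\{m+o(1)\},\qquad\sqrt\tau/\gamma\to\infty .
\end{equation}
As $m$ is bounded, (\ref{law}) holds along subsequences on which $\kappa$ stays away from one. Along those with $\kappa\to1$ it follows from Theorem \ref{t3}. If $\kappa\to0$, then $\gamma\to0$ and (\ref{law}) gives consistency. The converse is contained in Theorem \ref{t3}.

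For the corollary, $\gamma$ and $\kappa$ are continuous functions of $\tau$, and $\gamma$ is strictly increasing. Every value of $\gamma$ can be approximated by ratios $p/n$ with $p$ large. So consistency along all sequences is equivalent to $\kappa\to0$ as $\tau\to0$. With $x=\tau^{-1/2}$, the variable $\ell$ lies between $\frac12\min(S^2/x^2,1)$ and $\min(S^2/x^2,1)$. Thus
\[
\kappa\ge\frac{\PP(S>x)}{4\{x^{-2}\E(S^2;S\le x)+\PP(S>x)\}},
\]
which proves that (\ref{dan}) is necessary. For $0<\varepsilon<1$,
\[
\kappa\le\varepsilon^2+\frac{\PP(S>\varepsilon x)}{\E\ell}\le\varepsilon^2+\frac{2x^2\PP(S>\varepsilon x)}{\E(S^2;S\le\varepsilon x)},
\]
which proves that it is sufficient.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}

\begin{proof}
Put $\alpha=\nu/2$. As $\gamma\to0$ we have $\tau\to0$. The function $\tau^{-\alpha}\PP(\tau S^2>x)$ converges to $c_Sx^{-\alpha}$ and is bounded by $Cx^{-\alpha}$. Dominated convergence and the substitution $x=\ell/(1-\ell)$ give, for $j>\alpha$ and $k\ge0$,
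\begin{equation}\label{beta}
\E\,\ell^j(1-\ell)^k\sim c_S\,\alpha\,\tau^\alpha\,\mathrm B(j-\alpha,k+\alpha),
\end{equation}
where $\mathrm B$ is the beta function. For $\nu<2$, it follows that $\gamma\asymp\tau^\alpha$ and
\[
\kappa\to\mathrm B(2-\alpha,\alpha)/\mathrm B(1-\alpha,\alpha)=1-\alpha .
\]
For $\nu\ge2$, condition (\ref{dan}) holds and $\kappa\to0$. Part (c) now follows from Theorem \ref{t4}.

{\it Parts (a) and (b).} Here $\gamma\sim\tau\E S^2$. By (\ref{A}) and Section \ref{p4}, $\hat\phi_1=\pm m^\T/|m|+o_p(1)$ and
\[
|b(\hat\phi_1)|^2=\{1+o_p(1)\}\,|m|^2/(\gamma\E S^2).
\]
Also $|\hat b|/|b|\to1$ at $\hat\phi_1$, so $1-R^2=\{1+o_p(1)\}\hat v/|b|^2$.

If $\nu>4$, then $\E\ell^2\sim\tau^2\E S^4$. So $\kappa\|A\|^2=O(1)$, and (\ref{lind}) holds because its left side is at most $\tau^2\E(S^4;S^4>c\varepsilon n)$. Hence $\hat v=v+o_p(1)$. By dominated convergence, $v(\phi)$ tends to $\E\{S^2(\phi^\T J-m\phi\,Z/\E S^2)^2\}/\E S^2$, uniformly over unit $\phi$. This limit is positive at $m^\T/|m|$, because $J$ is discrete and $Z$ is continuous. This proves (a).

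If $2<\nu<4$, then (\ref{beta}) gives $\kappa\sim c_S\Gamma(2-\alpha)\Gamma(1+\alpha)(\E S^2)^{-\alpha}\gamma^{\alpha-1}$. The extra assumption in (b) says that $p\kappa\to\infty$, so (\ref{lind}) holds. Moreover $\kappa|b(\hat\phi_1)|^2\to\infty$. Theorem \ref{t1} and (\ref{mink}) give $\hat v/|b|^2=\{1+o_p(1)\}\kappa$. This proves (b).

{\it Part (d).} Let $J_\pm$ be the value of $J$ on slice $h_\pm$. Put $J_0=(J_++J_-)/2$, $J_1=(J_+-J_-)/2$, $a_0=\phi^\T J_0$ and $a_1=\phi^\T J_1$. As $x\to\infty$,
\[
\E(Gy\mid S=x)\to\sqrt{2/\pi}\,a_1,\qquad\E(y^2\mid S=x)\to a_0^2+a_1^2 .
\]
Let $\nu<1$. For fixed $M$, the event $\{S\le M\}$ contributes $O(\tau^j)=o(\gamma)$ to (\ref{beta}). So these limits may be substituted in the expectations that define $b$, $v$ and $\omega$. By (\ref{beta}) and the reflection formula,
\[
\frac{\E\,\ell^{1/2}(1-\ell)^{1/2}}{\gamma}\to\tan\pi\alpha,\qquad
\frac{\E\,\ell^{3/2}(1-\ell)^{1/2}}{\gamma}\to(\tfrac12-\alpha)\tan\pi\alpha .
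\]
Write $q=\sqrt{2/\pi}\tan\pi\alpha$. Since $b_0=O(\gamma)$, we obtain $b\to qa_1$, $\omega\to a_0^2+(1+q^2)a_1^2$ and
\[
v\to\frac{\alpha(a_0^2+a_1^2)-(1-2\alpha)q^2a_1^2+(1-\alpha)q^2a_1^2}{\alpha}=a_0^2+(1+q^2)a_1^2 .
\]
If $h_+\ne h_-$, the vectors $J_0$ and $J_1$ are orthogonal, with $|J_1|^2=H/2$ and $|J_0|^2=H/2-1$. The leading eigenvalue of the limit of $\Omega$ is then simple, with eigenvector $J_1/|J_1|$, at which $a_0=0$. Corollary \ref{c1} gives
\[
R^2\to\frac{q^2}{1+2q^2}=\frac2{4+\pi\cot^2\pi\alpha}.
\]
If $h_+=h_-$, then $J_1=0$ and the leading eigenvector is $J_0/|J_0|$. There $b\to0$ and $v\to H-1$, so $R^2\to0$.

Finally let $\nu=1$ and $h_+\ne h_-$, and take $\phi=J_1/|J_1|$. Now $\gamma\asymp\sqrt\tau$, so $\{S\le M\}$ contributes $O(1)$ to $b$. On the other hand, $\E\,\ell^{1/2}(1-\ell)^{1/2}/\gamma\to\infty$, since this ratio is at least $c\,\E(S;S\le\tau^{-1/2})$. Choosing $M$ so large that $\E(Gy\mid S=x)\ge c$ for $x>M$, we get $\|A\|\to\infty$. The first paragraph of Section \ref{p4} then gives $R^2=1-\kappa+o_p(1)\to1/2$.
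\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Adomaityte, U., Defilippis, L., Loureiro, B. and Sicuro, G. (2024). High-dimensional robust regression under heavy-tailed data: asymptotics and universality. {\sl J. Stat. Mech.}
\item Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. {\sl J. Appl. Econometrics} {\bf 14}, 57--67.
\item Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv preprint.
\item Chen, C.-H. and Li, K.-C. (1998). Can SIR be as popular as multiple linear regression? {\sl Statist. Sinica} {\bf 8}, 289--316.
\item Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. {\sl Ann. Statist.} {\bf 52}.
\item Derezi\'nski, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. {\sl Adv. Neural Inf. Process. Syst.} {\bf 33}.
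\item El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. {\sl Ann. Statist.} {\bf 38}, 3487--3566.
\item El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. {\sl Probab. Theory Related Fields} {\bf 170}, 95--175.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. {\sl Israel J. Math.} {\bf 50}, 265--289.
\item Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. {\sl Ann. Statist.} {\bf 20}, 1040--1061.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\sl J. Amer. Statist. Assoc.} {\bf 86}, 316--327.
\item Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. {\sl Ann. Statist.} {\bf 49}, 1--20.
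\item Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. {\sl Ann. Statist.} {\bf 46}, 580--610.
\item Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022). Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. {\sl Adv. Neural Inf. Process. Syst.} {\bf 35}.
\item Takanami, K., Takahashi, T. and Kabashima, Y. (2026). Asymptotic analysis of empirical risk minimization on entry-wise i.i.d.\ heavy-tailed data. arXiv:2610.07637.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\sl Weak Convergence and Empirical Processes.} Springer, New York.
\item Zhang, J., Chen, X. and Zhou, W. (2018). High dimensional elliptical sliced inverse regression in non-Gaussian distributions. arXiv:1801.01950.
\item Zhu, L., Miao, B. and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. {\sl J. Amer. Statist. Assoc.} {\bf 101}, 630--643.
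\item Zhu, L. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. {\sl Statist. Sinica} {\bf 5}, 727--736.
\end{list}

\end{document}
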